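# A Short Proof of Local Linear Convergence for the Cyclic Barzilai-Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic Barzilai-Borwein (CBB) method keeps each BB stepsize for $m$ iterations. Dai, Hager, Schittkowski, and Zhang proved that it converges R-linearly when started near a local minimizer where the Hessian is positive definite and locally Lipschitz. We give a short, self-contained proof of their theorem. The gradient is measured in the norm $\|H^{-p}g\|$, where $H$ is the Hessian at the minimizer and $p$ is large. In this norm, Jensen's inequality yields a contracting recurrence for the nonlinear iterates themselves. No convergence theorem for quadratics, comparison sequence, or induction over eigenvalues is needed. The proof requires only a continuous Hessian, and it gives every convergence factor in $(1-\lambda_{\min}(H)/\lambda_{\max}(H),\,1)$.

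**Key words:** Barzilai-Borwein method, cyclic stepsize, R-linear convergence, weighted norm.

**AMS(MOS) subject classifications.** 90C30, 65K05.

## 1 Introduction

We consider the minimization of a smooth function $f:\Re^n\to\Re$ by a gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad k\ge 1. \tag{1.1}$$

Write $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$. Given a cycle length $m\ge1$ and two distinct points $x_0$ and $x_1$, the cyclic Barzilai-Borwein (CBB) method takes

$$\alpha_k=\frac{s_j^{\mathsf T}s_j}{s_j^{\mathsf T}y_j},\qquad j=\nu(k)=m\lfloor (k-1)/m\rfloor . \tag{1.2}$$

The case $m=1$ is the method of Barzilai and Borwein (BB) [2]. The main theorem of Dai, Hager, Schittkowski, and Zhang [4] states that CBB is locally R-linearly convergent at a minimizer $x^*$ where $H=\nabla^2f(x^*)$ is positive definite, provided that $\nabla^2 f$ is Lipschitz near $x^*$. Our purpose is to simplify its proof. Let $\lambda_{\min}$ and $\lambda_{\max}$ denote the extreme eigenvalues of $H$.

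Earlier analyses begin with strongly convex quadratics. For these, Raydan [10] proved convergence of the BB method, and Friedlander, Martínez, Molina, and Raydan [6] treated stepsizes with bounded delay. R-linear rates are due to Dai and Liao [5] and Dai [3]. Li and Sun [7] obtained the factor $1-\lambda_{\min}/\lambda_{\max}$ for BB, and Li and Huang [8] extended it to a class of delayed rules. These arguments bound the eigencomponents of the gradient one after another. For $m=1$, Yang and Yuan recently gave two other proofs of the quadratic result. One deduces the rate from Raydan's theorem by compactness [13]. The other combines a Lyapunov function built from the two extreme eigencomponents with compactness and an induction over subsets of the spectrum [12].

Nonlinear functions have been treated in a second stage, suggested by Liu and Dai [9], in which the iterates are compared with those for the quadratic Taylor model. The proof in [4] quotes the quadratic theorem from [3], controls the difference between the two sequences through four coupled estimates, and restarts the comparison whenever the model error has been halved. Such a comparison is also used by Yang and Yuan [11]. For $m=1$, they obtain the sharp threshold $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$ for the convergence factor, with the smoothness assumption reduced to strict differentiability of $\nabla f$ at $x^*$.

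We replace both stages by one estimate. For a large integer $p$, the numbers $V_k=\|H^{-p}g_k\|$ satisfy

$$V_{k+1}\le aV_k+bV_{\nu(k)},\qquad a,b\ge0,\quad a+b<1, \tag{1.3}$$

near $x^*$, once the first cycle is over. The underlying observation is the one used in [10, 5]: a long step can amplify the components belonging to large eigenvalues, but it is generated only by a gradient with a substantial part belonging to small eigenvalues. The weight $H^{-p}$ expresses this for all eigenvalues at once, in an inequality that survives small changes of the Hessian. To our knowledge, this use of the weight is new. Passing from (1.3) to geometric decay is the standard argument for discrete delay inequalities of Halanay type.

Section 2 contains the complete proof. In Section 3 we evaluate the constants for strongly convex quadratics.

## 2 Local linear convergence

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $B_\rho(x^*)$ is the ball of radius $\rho$ about $x^*$. If $g_k=0$ for some $k\ge1$, the method stops and we set $x_i=x_k$ for $i>k$. The only property of $\nu$ that we use is

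$$\max\{0,k-m\}\le\nu(k)\le k-1. \tag{2.1}$$

Given constants $0<\Lambda_1<\Lambda_2$, let $\mathcal S$ be the set of symmetric $n\times n$ matrices with all eigenvalues in $[\Lambda_1,\Lambda_2]$, and put

$$\kappa=\Lambda_2/\Lambda_1,\qquad \theta=1-1/\kappa,\qquad \epsilon_p=\kappa(1+\theta)^{-p}.$$

Note that $\epsilon_p\to0$ as $p\to\infty$. If $A\in\mathcal S$ and $\alpha\in[\Lambda_2^{-1},\Lambda_1^{-1}]$, then the eigenvalues of $\alpha A$ lie in $[1/\kappa,\kappa]$, so

$$\|I-\alpha A\|\le\kappa. \tag{2.2}$$

Part (a) of the first lemma says that a gradient step contracts the weighted norm, up to a remainder. Part (b) bounds the remainder at the vector that generated the stepsize.

**Lemma 1.** *Let $A\in\mathcal S$, $\alpha\in[\Lambda_2^{-1},\Lambda_1^{-1}]$, and $v\in\Re^n$, and let $p$ be a positive integer.*

(a) $\|A^{-p}(I-\alpha A)v\|\le\theta\|A^{-p}v\|+\epsilon_p\,\alpha^p\|v\|$.

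(b) *If $\alpha\, v^{\mathsf T}Av\le v^{\mathsf T}v$, then $\alpha^p\|v\|\le\|A^{-p}v\|$.*

**Proof.** After an orthogonal change of coordinates, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $t\in[1/\kappa,\kappa]$ we have

$$|1-t|\le\theta+\epsilon_pt^p .$$

Indeed, $|1-t|\le\theta$ if $t\le1+\theta$, and $|1-t|\le\kappa\le\epsilon_pt^p$ otherwise. Taking $t=\alpha\lambda_i$ and multiplying by $\lambda_i^{-p}|v_i|$ gives

$$\lambda_i^{-p}|1-\alpha\lambda_i|\,|v_i|\le\theta\lambda_i^{-p}|v_i|+\epsilon_p\alpha^p|v_i| ,$$

and (a) follows from the triangle inequality.

For (b) we may assume that $\|v\|=1$. Jensen's inequality for the convex function $\lambda\mapsto\lambda^{-2p}$ on $(0,\infty)$ gives

$$\|A^{-p}v\|^2=\sum_i v_i^2\lambda_i^{-2p}\ge\Big(\sum_i v_i^2\lambda_i\Big)^{-2p}\ge\alpha^{2p}. \qquad\square$$

The nonlinearity of $f$ enters only through the next lemma.

**Lemma 2.** *Let $f$ be twice continuously differentiable near $x^*$, and let the eigenvalues of $H=\nabla^2f(x^*)$ lie in $(\Lambda_1,\Lambda_2)$. Given a positive integer $p$ and $\sigma>1$, there is $\rho>0$ such that for any $x,z\in B_\rho(x^*)$, some $A\in\mathcal S$ satisfies $\nabla f(z)-\nabla f(x)=A(z-x)$ and*

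$$\sigma^{-1}\|H^{-p}v\|\le\|A^{-p}v\|\le\sigma\|H^{-p}v\|\quad\text{for all }v\in\Re^n. \tag{2.3}$$

**Proof.** By continuity, there is $\eta>0$ such that every symmetric $A$ with $\|A-H\|\le\eta$ belongs to $\mathcal S$ and satisfies $\|A^{-p}H^p\|\le\sigma$ and $\|H^{-p}A^p\|\le\sigma$. These two bounds imply (2.3). Choose $\rho$ so that $\|\nabla^2f-H\|\le\eta$ on $B_\rho(x^*)$, and take $A=\int_0^1\nabla^2f(x+t(z-x))\,dt$. $\square$

The following result contains the theorem of [4], which assumes a Lipschitz Hessian and asserts (2.4) for some $c<1$.

**Theorem 1.** *Let $f$ be twice continuously differentiable near a local minimizer $x^*$, and suppose that $H=\nabla^2f(x^*)$ is positive definite. Fix $m\ge1$ and $c\in(1-\lambda_{\min}/\lambda_{\max},\,1)$. There are $\delta,\gamma>0$ such that, for any distinct $x_0,x_1\in B_\delta(x^*)$, the iteration* (1.1)–(1.2) *is well defined and*

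$$\|x_k-x^*\|\le\gamma c^k\|x_1-x^*\|\quad\text{for all }k\ge1. \tag{2.4}$$

**Proof.** Choose $0<\Lambda_1<\lambda_{\min}$ and $\Lambda_2>\lambda_{\max}$ with $\theta<c$, and put $K=(\kappa/c)^m$. Since $\epsilon_p\to0$, we can fix $p$, and then $\sigma>1$, so that

$$\sigma^2(\theta+\epsilon_pK)\le c. \tag{2.5}$$

Take $\rho$ from Lemma 2, and set

$$\gamma=\kappa^{p+1}K/c,\qquad \delta=\rho/(\kappa\gamma)<\rho .$$

Let $V_k=\|H^{-p}g_k\|$ and $D=K\Lambda_1^{-p}\|g_1\|$. We show by induction on $k\ge1$ that

$$x_k\in B_\rho(x^*)\quad\text{and}\quad V_k\le Dc^{k-1}. \tag{2.6}$$

Observe first that (2.6) implies (2.4) for the same $k$. Since $\nabla f(x^*)=0$, Lemma 2 gives $\Lambda_1\|x-x^*\|\le\|\nabla f(x)\|\le\Lambda_2\|x-x^*\|$ on $B_\rho(x^*)$, and hence

$$\|x_k-x^*\|\le\Lambda_1^{-1}\Lambda_2^{p}\,V_k\le\Lambda_1^{-1}\kappa^pKc^{k-1}\|g_1\|\le\gamma c^k\|x_1-x^*\| .$$

For $k=1$, (2.6) holds because $K\ge1$. Assume it for the indices $1,\dots,k$. If the method has stopped, there is nothing more to prove, so let $g_1,\dots,g_k$ be nonzero.

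*The next iterate stays in the ball.* For $0\le i<k$, Lemma 2 provides $A_i\in\mathcal S$ satisfying (2.3) and $y_i=A_is_i$. Starting from $s_0\ne0$, we find for $i=1,\dots,k$ in turn that $1/\alpha_i$ is a Rayleigh quotient of $A_{\nu(i)}$, so that $\alpha_i\in[\Lambda_2^{-1},\Lambda_1^{-1}]$ and $s_i=-\alpha_ig_i\neq0$. Lemma 2 also gives $g_k=A(x_k-x^*)$ for some $A\in\mathcal S$. By (2.2) and (2.4),

$$\|x_{k+1}-x^*\|=\|(I-\alpha_kA)(x_k-x^*)\|<\kappa\gamma\delta=\rho .$$

Thus Lemma 2 provides $A_k$ as well, and

$$g_{i+1}=(I-\alpha_iA_i)g_i,\qquad\|g_{i+1}\|\le\kappa\|g_i\|\qquad(1\le i\le k). \tag{2.7}$$

*The bound on $V_{k+1}$.* If $k\le m$, then (2.7) gives $V_{k+1}\le\Lambda_1^{-p}\kappa^k\|g_1\|\le Dc^k$.

If $k>m$, then $j=\nu(k)\ge k-m\ge1$. Hence $s_j$ is a nonzero multiple of $g_j$, and (1.2) reads $\alpha_k\,g_j^{\mathsf T}A_jg_j=g_j^{\mathsf T}g_j$. By (2.7), Lemma 1(b), and (2.3),

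$$\alpha_k^p\|g_k\|\le\kappa^m\alpha_k^p\|g_j\|\le\kappa^m\|A_j^{-p}g_j\|\le\sigma\kappa^mV_j .$$

We insert this in Lemma 1(a) and use (2.3) again to obtain the recurrence (1.3):

$$\begin{aligned}
V_{k+1}&\le\sigma\|A_k^{-p}(I-\alpha_kA_k)g_k\|\\
&\le\sigma\big(\theta\|A_k^{-p}g_k\|+\epsilon_p\alpha_k^p\|g_k\|\big)\\
&\le\sigma^2\big(\theta V_k+\epsilon_p\kappa^mV_j\big).
\end{aligned}$$

By the induction hypothesis, $V_k\le Dc^{k-1}$ and $V_j\le Dc^{j-1}\le Dc^{k-1-m}$. Therefore (2.5) yields

$$V_{k+1}\le\sigma^2(\theta+\epsilon_pK)\,Dc^{k-1}\le Dc^k .$$

This proves (2.6) for $k+1$. $\square$

## 3 Explicit constants for convex quadratic programming

For quadratics, the same argument gives a global bound that depends only on $m$ and a bound for the condition number. For $m=1$, R-linear estimates that do not involve the dimension are known from the Hilbert space analysis of Azmi and Kunisch [1].

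**Corollary 1.** *Let $f$ be a strongly convex quadratic with minimizer $x^*$, let $\kappa\ge\max\{2,\lambda_{\max}/\lambda_{\min}\}$, and put $p=\lceil(2m+3)\log_{3/2}\kappa\rceil$. For any distinct $x_0,x_1\in\Re^n$, the CBB iterates satisfy*

$$\|x_k-x^*\|\le\kappa^{p+2m+2}\Big(1-\frac1{2\kappa}\Big)^k\|x_1-x^*\|\quad\text{for all }k\ge1.$$

**Proof.** Take $\Lambda_1=\lambda_{\min}$ and $\Lambda_2=\kappa\Lambda_1$. The conclusion of Lemma 2 holds on all of $\Re^n$ with $A=H$ and $\sigma=1$. The induction in Theorem 1 therefore applies to arbitrary distinct starting points, provided that $\theta+\epsilon_pK\le c$.

Let $c=1-1/(2\kappa)$. Since $\kappa\ge2$, we have $1+\theta\ge3/2$, $1/c\le\kappa$, and $K\le\kappa^{2m}$. Hence

$$\epsilon_pK\le(3/2)^{-p}\kappa^{2m+1}\le\kappa^{-2}\le\frac1{2\kappa}=c-\theta .$$

Thus (2.4) holds with $\gamma=\kappa^{p+1}K/c\le\kappa^{p+2m+2}$. $\square$

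In particular, for such quadratics, $O\big(\kappa\,(m\log^2\kappa+\log(1/\tau))\big)$ iterations reduce the error by a factor $\tau\in(0,1)$, whatever the dimension.

## 4 Conclusion and discussion

Local R-linear convergence of CBB at a minimizer with positive definite, locally continuous Hessian follows from a scalar inequality, Jensen's inequality, and an induction on the iteration number. The exponent $p$ belongs to the analysis only, and the algorithm is unchanged.

The proof uses little about the stepsize rule. Theorem 1 and Corollary 1 hold, with the same constants, for every $\nu$ satisfying (2.1). This includes cycles of varying length at most $m$. They also hold if (1.2) is replaced, at any iterations, by the second BB formula $s_j^{\mathsf T}y_j/y_j^{\mathsf T}y_j$. That quotient lies in $[\Lambda_2^{-1},\Lambda_1^{-1}]$ and, by the Cauchy-Schwarz inequality, does not exceed (1.2), so Lemma 1(b) still applies.

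We do not claim that the constants are optimal. The radius $\delta$ supplied by the proof can be very small when $m$ or the condition number is large, and for $m=1$ the argument does not reach the sharp factor found in [11].

## References

[1] B. Azmi and K. Kunisch, *Analysis and performance of the Barzilai-Borwein step-size rules for optimization problems in Hilbert spaces*, arXiv:1806.10974, 2018.

[2] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] Y. H. Dai, *Alternate step gradient method*, Optimization, 52 (2003), pp. 395–415.

[4] Y. H. Dai, W. W. Hager, K. Schittkowski, and H. Zhang, *The cyclic Barzilai-Borwein method for unconstrained optimization*, IMA J. Numer. Anal., 26 (2006), pp. 604–627. The result considered here is Theorem 1 in the preprint of May 31, 2005.

[5] Y. H. Dai and L. Z. Liao, *R-linear convergence of the Barzilai and Borwein gradient method*, IMA J. Numer. Anal., 22 (2002), pp. 1–10.

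[6] A. Friedlander, J. M. Martínez, B. Molina, and M. Raydan, *Gradient method with retards and generalizations*, SIAM J. Numer. Anal., 36 (1999), pp. 275–289.

[7] D. Li and R. Sun, *On a faster R-linear convergence rate of the Barzilai-Borwein method*, arXiv:2101.00205, 2021.

[8] X. Li and Y. Huang, *A note on R-linear convergence of nonmonotone gradient methods*, preprint, 2022.

[9] W. B. Liu and Y. H. Dai, *Minimization algorithms based on supervisor and searcher cooperation*, J. Optim. Theory Appl., 111 (2001), pp. 359–379.

[10] M. Raydan, *On the Barzilai and Borwein choice of steplength for the gradient method*, IMA J. Numer. Anal., 13 (1993), pp. 321–326.

[11] S. Yang and Y. X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.

[12] S. Yang and Y. X. Yuan, *Lyapunov functions and R-linear convergence for quadratic Barzilai-Borwein dynamics*, arXiv:2609.12084, 2026.

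[13] S. Yang and Y. X. Yuan, *R-linear convergence of Barzilai-Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics*, arXiv:2609.12100, 2026.
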